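# Computing Densities: A Short Proof of the Limit Theory for the Conditional Monte Carlo Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braun, Li and Stachurski (2009) showed that the conditional Monte Carlo density estimator is asymptotically normal in $L_2$ when the simulated Markov process is $V$-uniformly ergodic and the squared $L_2$ norm of the conditional density is bounded by $V$. Their proof invokes a Hilbert space central limit theorem for Markov chains. We give a short direct proof, under the same assumptions and for every initial distribution, that uses no central limit theorem of any kind. The main step is a second order Taylor expansion, which produces an approximate eigenfunction of a contraction. We also prove their $L_1$ consistency theorem in a few lines, assuming only ergodicity.

**Keywords:** Density estimation, Markov chains, central limit theorem
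**JEL Classification Codes:** C15, C63

## 1 Introduction

Many densities of interest in economics are averages of a known conditional density over the stationary distribution of a Markov process. When that distribution is intractable, one can average along a simulated path instead. The result is the conditional Monte Carlo density estimator (CMCDE), versions of which appear in Gelfand and Smith (1990) and Henderson and Glynn (2001).

Braun, Li and Stachurski (2009), henceforth BLS, developed a general limit theory for this estimator, extending Stachurski and Martin (2008).[^1] Their main result is a central limit theorem (CLT) in $L_2$, valid under $V$-uniform ergodicity and a second moment condition. They deduce it from a Hilbert space CLT of Stachurski (2009). They also obtain $L_1$ consistency under ergodicity, by adapting a proof of the Banach space law of large numbers.

The standard routes to the $L_2$ result pass through another CLT, whether for martingales, for regeneration cycles, or for real functions of a Markov chain. The purpose of this paper is to remove that layer. We compute the limiting characteristic function directly, using two geometrically convergent series, a Taylor expansion and a telescoping sum. The inequality that makes the first series converge also gives tightness and the existence of the covariance operator.

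The proof of asymptotic normality needs no martingales, regeneration, drift conditions, spectral theory, vector-valued integration or law of large numbers. Beyond elementary integration and Hilbert space theory, it uses three textbook facts about weak convergence, stated in section 2.2. The devices involved have classical antecedents, which are credited in section 3. Our contribution is to combine them into a short and complete argument.

Section 2 explains the idea and states the theorems. Section 3 compares the argument with earlier ones, section 4 records two applications, and section 5 concludes. The proofs are in section 6.

[^1]: A revised version of BLS was published as Braun, Li and Stachurski (2012). We follow the statements and numbering of the 2009 paper.

## 2 Conditional Monte Carlo Density Estimation

We first outline the method, and then fix notation and state the results.

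### 2.1 Motivation

Let $(X_t)$ be a stationary Markov process with kernel $P$ and marginal distribution $\phi$, and let $f$ be a real function with mean zero. The characteristic function of $f(X_1)+\dots+f(X_n)$ at $\theta$ equals $\int T^n 1\,d\phi$, where

$$Tw := e^{i\theta f}\,Pw .$$

If $T$ had an eigenfunction close to $1$ with eigenvalue $1-\theta^2\sigma^2/2$, then setting $\theta=n^{-1/2}$ would give the Gaussian limit $e^{-\sigma^2/2}$.

An exact eigenfunction is more than we need. Since $T$ does not increase the $L_1(\phi)$ norm, an error of size $o(\theta^2)$ in the eigenvalue equation grows to at most $n\cdot o(1/n)$ after $n$ steps. It therefore suffices to match the coefficients of $\theta$ and $\theta^2$. Each match is a linear equation, and $V$-uniform ergodicity lets us solve both by summing a series.

### 2.2 Definitions

Let $(\mathbb Y,\mathscr Y,\mu)$ be a $\sigma$-finite measure space with $\mathscr Y$ countably generated. The real Hilbert space $H:=L_2(\mu)$ is then separable. Its inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. An $H$-valued random variable $G$ is *centered Gaussian with covariance operator* $C$ if each $\langle h,G\rangle$ is centered normal, possibly degenerate, and $\mathbb E\langle g,G\rangle\langle h,G\rangle=\langle g,Ch\rangle$ for all $g,h\in H$.

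Let $P$ be a stochastic kernel on an arbitrary measurable space $(\mathbb X,\mathscr X)$. A Markov process $(X_t)_{t\ge0}$ with this kernel is called *$P$-Markov*, whatever the distribution of $X_0$. We write

$$P^tw(x):=\int w(x')P^t(x,dx'),\qquad P^0w:=w,\qquad \phi(w):=\int w\,d\phi .$$

As in BLS, $P$ is *ergodic* if it has a unique stationary distribution $\phi$ and

$$\frac1n\sum_{t=1}^n w(X_t)\to\phi(w)\quad\text{almost surely} \tag{1}$$

for each $P$-Markov process and each $\phi$-integrable $w$. An ergodic kernel is *$V$-uniformly ergodic*, for a measurable $V\colon\mathbb X\to[1,\infty)$, if there are $\lambda\in(0,1)$ and $L<\infty$ such that

$$\sup_{|w|\le V}|P^tw(x)-\phi(w)|\le L\lambda^tV(x)\qquad(x\in\mathbb X,\ t\ge1). \tag{2}$$

In particular, the case $w=V$ requires $\phi(V)$ and $P^tV(x)$ to be finite. We take $L\ge1+\phi(V)$, so that (2) also holds at $t=0$.

We use the following facts about Borel probability measures on $H$. For (a) and (c) see Dudley (2002, chapter 11), and for (b) see Parthasarathy (1967, chapter VI).

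- **(a)** A tight sequence has a weakly convergent subsequence.
- **(b)** A measure $\nu$ is determined by the function $h\mapsto\int e^{i\langle h,z\rangle}\nu(dz)$.
- **(c)** If $\int F\,d\nu_n\to\int F\,d\nu$ for every bounded Lipschitz $F$, then $\nu_n\to\nu$ weakly.

### 2.3 Main Results

Let $q\colon\mathbb Y\times\mathbb X\to\mathbb R_+$ be jointly measurable, with $\int q(y\mid x)\mu(dy)=1$ for every $x$. Given a $P$-Markov process $(X_t)$, the target density and its CMCDE are

$$\psi(y):=\int q(y\mid x)\phi(dx),\qquad \psi_n(y):=\frac1n\sum_{t=1}^nq(y\mid X_t).$$

The next two statements are theorems 2.1 and 2.2 of BLS.

**Theorem 2.1.** *Let $P$ be ergodic. For every initial distribution, $\int|\psi_n-\psi|\,d\mu\to0$ almost surely.*

For the second, let $(X_t^*)$ be $P$-Markov with $X_0^*\sim\phi$, and put

$$Q(x):=q(\cdot\mid x)-\psi,\qquad f_h(x):=\langle h,Q(x)\rangle\quad(h\in H).$$

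**Theorem 2.2.** *Let $P$ be $V$-uniformly ergodic, and suppose that*

$$\int q(y\mid x)^2\mu(dy)\le V(x)\qquad(x\in\mathbb X). \tag{3}$$

*Then the formula*

$$\langle g,Ch\rangle=\mathbb E f_g(X_1^*)f_h(X_1^*)+\sum_{t\ge2}\mathbb E f_g(X_1^*)f_h(X_t^*)+\sum_{t\ge2}\mathbb E f_h(X_1^*)f_g(X_t^*) \tag{4}$$

*defines a positive, self-adjoint, trace class (hence compact) operator $C$ on $L_2(\mu)$. For every initial distribution, $\sqrt n(\psi_n-\psi)$ converges in distribution in $L_2(\mu)$ to a centered Gaussian with covariance operator $C$.*

**Remark 2.1.** Under the conditions of theorem 2.2, the rate $\|\psi_n-\psi\|=O_P(n^{-1/2})$ follows at once. No nondegeneracy of $C$ is required.

## 3 Related Arguments in the Literature

This section identifies the sources of the ideas we use, and the steps of other proofs that we avoid.

### 3.1 Martingale Approximation

The usual short proof of a Markov chain CLT is due to Gordin and Lifšic (1978); see also Roberts and Rosenthal (2004, theorem 32). It solves the Poisson equation $u-Pu=f$, writes the partial sum as a martingale plus a remainder, and applies the CLT for stationary ergodic martingale differences. Brown, Rosenthal and Zhou (2026) take this route for the sufficiency half of their characterization of the scalar CLT. Cuny and Merlevède (2014) develop martingale approximation in Hilbert space.

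These methods reach well beyond assumption (2), but they leave the Gaussian limit to the martingale CLT. We keep the Poisson equation. A second Poisson equation and a Taylor expansion then replace the martingale decomposition, the martingale CLT and the ergodic theorem behind it.

### 3.2 Perturbation Methods

The operator $T$ comes from the spectral method of Nagaev (1957); see Hervé and Pène (2010) for a modern account. That method constructs an exact leading eigenvalue by perturbation theory. We use only a formal second order expansion of the eigenfunction, and check its error by dominated convergence.

Adding two correction terms to a test function is the perturbed test function device of Kurtz (1973) and Papanicolaou, Stroock and Varadhan (1977). Lemma 6.2 is a discrete time instance of that device, applied to exponentials in $L_1(\phi)$.

### 3.3 Limits in Function Space

The closest results to theorem 2.2 are those of Stachurski and Martin (2008) and Stachurski (2009). Martin, Nishiyama, Stachurski and Xie (2026) give a related theorem under somewhat different hypotheses, and rely on a later version of Stachurski's CLT.

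Proving tightness by bounding second moments outside finite-dimensional subspaces goes back to Prokhorov (1956). The passage from $V$ to $V^{1/2}$ in lemma 6.1 is also known (Meyn and Tweedie, 2009, chapters 15 and 16), and we obtain it directly from the Cauchy–Schwarz inequality. Removing the initial condition through total variation convergence is standard. We have not had access to Stachurski's manuscript, and do not claim that these supporting steps differ from his.

The proof of theorem 2.1 applies the argument of Glick (1974), which combines the theorems of Fubini and Scheffé.

## 4 Applications

Two special cases treated by BLS follow directly from the theorems.

### 4.1 Independent Sampling

Let $P(x,\cdot)=\phi$, and suppose that $V(x):=1+\int q(y\mid x)^2\mu(dy)$ is finite everywhere and $\phi$-integrable. The left side of (2) vanishes for $t\ge1$, so theorem 2.2 applies. Here the two series in lemma 6.2 reduce to $u=f$ and $v=f^2-\sigma^2$, and the argument becomes a version of the classical characteristic function proof of the CLT.

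### 4.2 The Look-Ahead Estimator

Let $\mathbb X=\mathbb Y$ and $P(x,dy)=q(y\mid x)\mu(dy)$. Then $\psi$ is the stationary density, and $\psi_n$ is the estimator of Henderson and Glynn (2001). Under $V$-uniform ergodicity and (3), theorem 2.2 gives its $L_2$ asymptotic normality, as in Stachurski and Martin (2008).

## 5 Conclusion

Under $V$-uniform ergodicity and the moment bound (3), asymptotic normality of the CMCDE can be proved directly from the definitions. The ergodicity bound controls functions of size $V^{1/2}$, which gives the first order correction and tightness. It also controls functions of size $V$, which gives the second order correction. These two corrections are enough to identify the Gaussian limit.

## 6 Technical Appendix

*Proof of theorem 2.1.* By Tonelli's theorem $\int\psi\,d\mu=1$, so $\psi(y)<\infty$ for $\mu$-almost every $y$. For each such $y$, (1) gives $\psi_n(y)\to\psi(y)$ almost surely. The set of pairs $(\omega,y)$ at which convergence fails is jointly measurable. By Fubini's theorem, with probability one $\psi_n\to\psi$ $\mu$-almost everywhere. On this event, since both functions are densities,

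$$\int|\psi_n-\psi|\,d\mu=2\int(\psi-\psi_n)^+d\mu\to0$$

by dominated convergence, with dominating function $\psi$. □

From now on the hypotheses of theorem 2.2 are in force. Jensen's inequality and (3) give $\|\psi\|^2\le\phi(V)$, so $Q$ takes values in $H$. Each $f_h$ is measurable by Fubini's theorem, and hence so is $Q$, because $H$ is separable. Write

$$Z_n:=\sqrt n(\psi_n-\psi)=n^{-1/2}\sum_{t=1}^nQ(X_t),$$

and let $Z_n^*$ be the same sum formed from $(X_t^*)$.

**Lemma 6.1.** *With $K:=\sqrt{2L}$ and $\rho:=\sqrt\lambda$,*

$$|P^tf_h(x)|\le K\rho^t\,\|h\|\,V(x)^{1/2}\qquad(h\in H,\ x\in\mathbb X,\ t\ge0). \tag{5}$$

*In particular, $\|Q\|\le KV^{1/2}$.*

*Proof of lemma 6.1.* Let $w(x'):=\langle h,q(\cdot\mid x')\rangle$. Then $w^2\le\|h\|^2V$ by (3), and $f_h=w-\phi(w)$ by Fubini's theorem. The signed measure $\Delta:=P^t(x,\cdot)-\phi$ satisfies $|\Delta|(\mathbb X)\le2$. Applying (2) to $V$ times the sign of $\Delta$ gives $\int V\,d|\Delta|\le L\lambda^tV(x)$. By the Cauchy–Schwarz inequality,

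$$|P^tf_h(x)|^2=\Big|\int w\,d\Delta\Big|^2\le|\Delta|(\mathbb X)\int w^2\,d|\Delta|\le2L\lambda^t\|h\|^2V(x).$$

For the last claim, take $t=0$ and $h=Q(x)$. □

It follows that

$$|\mathbb Ef_g(X_1^*)f_h(X_{1+t}^*)|=|\phi(f_g\,P^tf_h)|\le K^2\phi(V)\rho^t\|g\|\|h\|.$$

The right side of (4) is therefore a bounded symmetric bilinear form, and defines a bounded self-adjoint operator $C$.

**Lemma 6.2.** *For each $h\in H$, we have $\langle h,Ch\rangle\ge0$ and $\mathbb E\,e^{i\langle h,Z_n^*\rangle}\to e^{-\langle h,Ch\rangle/2}$.*

*Proof of lemma 6.2.* Put $f:=f_h$, and define in turn

$$u:=\sum_{t\ge0}P^tf,\qquad r:=f^2+2f\,Pu,\qquad\sigma^2:=\phi(r),\qquad v:=\sum_{t\ge0}(P^tr-\sigma^2).$$

By (5), the first series is absolutely dominated by a multiple of $V^{1/2}$. We may thus apply $P$ term by term, obtaining $Pu=u-f$. Hence $|r|$ is at most a multiple of $V$. By (2), the second series is then absolutely dominated by a multiple of $V$, and $P$ can again be applied term by term. This gives

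$$f+Pu=u,\qquad r+Pv=v+\sigma^2. \tag{6}$$

Since $Pu=\sum_{t\ge1}P^tf$, comparison with (4) shows that $\sigma^2=\langle h,Ch\rangle$. Also $r=u^2-(Pu)^2\ge u^2-P(u^2)$, so $\sigma^2\ge0$ by stationarity.

Let $\|\cdot\|_\phi$ be the norm of complex $L_1(\phi)$. For real $\theta$, define $Tw:=e^{i\theta f}Pw$. Stationarity and the Markov property give

$$\|Tw\|_\phi\le\|w\|_\phi,\qquad\phi(T^n1)=\mathbb E\exp\Big(i\theta\sum_{t=1}^nf(X_t^*)\Big).$$

Now take

$$w:=1+i\theta u-\tfrac12\theta^2v .$$

Expanding the exponential and using (6),

$$Tw=1+i\theta(f+Pu)-\tfrac12\theta^2(r+Pv)+E_\theta=w-\tfrac12\theta^2\sigma^2+E_\theta, \tag{7}$$

where

$$E_\theta=\big(e^{i\theta f}-1-i\theta f+\tfrac12\theta^2f^2\big)+i\theta\big(e^{i\theta f}-1-i\theta f\big)Pu-\tfrac12\theta^2\big(e^{i\theta f}-1\big)Pv .$$

As $\theta\to0$, the ratio $|E_\theta|/\theta^2$ tends to zero pointwise. It is bounded by the $\phi$-integrable function $f^2+2|f\,Pu|+|Pv|$, so $\|E_\theta\|_\phi=o(\theta^2)$. Put $\alpha:=1-\theta^2\sigma^2/2$. Since $\|w-1\|_\phi=O(|\theta|)$, equation (7) yields

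$$\|Tw-\alpha w\|_\phi=\big\|\tfrac12\theta^2\sigma^2(w-1)+E_\theta\big\|_\phi=o(\theta^2).$$

Finally, set $\theta=n^{-1/2}$, with $n$ large enough that $0\le\alpha\le1$. From the identity

$$T^nw-\alpha^nw=\sum_{k=0}^{n-1}\alpha^{n-1-k}\,T^k(Tw-\alpha w)$$

and the contraction property, we get

$$|\phi(T^n1)-\alpha^n|\le2\|w-1\|_\phi+n\|Tw-\alpha w\|_\phi\to0 .$$

Here $\phi(T^n1)=\mathbb E\,e^{i\langle h,Z_n^*\rangle}$ and $\alpha^n\to e^{-\sigma^2/2}$. □

**Lemma 6.3.** *The sequence $(Z_n^*)$ is tight in $H$, and $\sup_n\mathbb E\|Z_n^*\|^2<\infty$.*

*Proof of lemma 6.3.* Fix an orthonormal basis of $H$, and let $R_k$ be the orthogonal projection that deletes the first $k$ coordinates. Thus $R_0$ is the identity, and $R_k=0$ if $k\ge\dim H$. Conditioning on $X_s^*=x$ and applying (5) with $h=R_kQ(x)$, we find

$$\big|\mathbb E\langle R_kQ(X_s^*),R_kQ(X_{s+t}^*)\rangle\big|=\big|\mathbb E\langle R_kQ(X_s^*),Q(X_{s+t}^*)\rangle\big|\le K\rho^t\,\phi\big(\|R_kQ\|V^{1/2}\big).$$

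Expanding the squared norm gives, for every $n$,

$$\mathbb E\|R_kZ_n^*\|^2\le\varepsilon_k:=\frac{2K}{1-\rho}\,\phi\big(\|R_kQ\|V^{1/2}\big).$$

The integrand is at most $KV$, so $\varepsilon_0<\infty$, which is the moment bound. By dominated convergence, $\varepsilon_k\to0$.

Choose $0=k_1<k_2<\cdots$ such that $A:=\sum_jj\,\varepsilon_{k_j}<\infty$. For $c>0$, let

$$B_c:=\Big\{z\in H:\sum_{j\ge1}j\,\|R_{k_j}z\|^2\le c\Big\}.$$

This set is closed and bounded, and for each $j$ it lies within $\sqrt{c/j}$ of a finite-dimensional subspace. It is therefore compact. Markov's inequality gives $\mathbb P\{Z_n^*\notin B_c\}\le A/c$ for all $n$. □

*Proof of theorem 2.2.* By lemma 6.3 and fact (a), every subsequence of $(Z_n^*)$ has a further subsequence that converges in distribution. By lemma 6.2, each limit has characteristic function $h\mapsto e^{-\langle h,Ch\rangle/2}$. By fact (b) the limit laws coincide, so $Z_n^*$ converges in distribution to some $G$ with this characteristic function.

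Replacing $h$ by its scalar multiples shows that $\langle h,G\rangle\sim N(0,\langle h,Ch\rangle)$. By polarization, $G$ has covariance operator $C$. This positive operator is trace class, since

$$\operatorname{tr}C=\mathbb E\|G\|^2\le\liminf_n\mathbb E\|Z_n^*\|^2<\infty .$$

It remains to allow an arbitrary initial distribution. Let $F\colon H\to[-1,1]$ be Lipschitz, and fix $m\ge1$. For $n>m$, let $Z_{m,n}$ and $Z_{m,n}^*$ be $Z_n$ and $Z_n^*$ with their first $m$ summands deleted. The deleted parts tend to zero pointwise as $n\to\infty$, so deleting them changes $\mathbb EF(Z_n)$ and $\mathbb EF(Z_n^*)$ by $o(1)$.

By the Markov property, there is a measurable $w_{m,n}\colon\mathbb X\to[-1,1]$, the same for both processes, such that

$$\mathbb EF(Z_{m,n})=\mathbb E\,w_{m,n}(X_m)=\mathbb E\,P^mw_{m,n}(X_0),\qquad\mathbb EF(Z_{m,n}^*)=\phi(w_{m,n}).$$

Since $|w_{m,n}|\le1\le V$, inequality (2) gives

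$$\limsup_{n\to\infty}|\mathbb EF(Z_n)-\mathbb EF(Z_n^*)|\le\mathbb E\min\{2,\,L\lambda^mV(X_0)\}.$$

The right side tends to zero as $m\to\infty$, by bounded convergence. Hence $\mathbb EF(Z_n)\to\mathbb EF(G)$, and fact (c) completes the proof. □
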